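\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathrm{sg}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\remark}[1]{\par\medskip\noindent\textbf{Remark #1.} }
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the minimax rate of convolutional image classifiers as a function of sample size, object size and image size}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
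\end{center}

\noindent\textbf{Abstract}\\
Image classification is studied in the generalized hierarchical max-pooling model of Kohler, Krzy\.zak and Walter. Apart from some boundary cases, the minimax excess risk is determined up to factors which depend neither on the sample size $n$, nor on the object size $4^l$, nor on the image size $d_1d_2$. It is attained by a convolutional neural network classifier which knows no parameter of the model. The rate contains no power of $\log n$. It grows exponentially in $l$, with a base given by a Landau--Kolmogorov constant. The image size enters the term for the hierarchy through $\min\{\log(d_1d_2),4^l\}$, raised to an explicit power of at most $1/4$ which changes its form at smoothness two. As a by-product, the conjecture of these authors on the optimal rate for the a posteriori probability is decided.

\section{Introduction}

\subsection{Scope of this article}
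Kohler, Krzy\.zak and Walter (2022), cited below as KKW, proposed a model in which the class of a $d_1\times d_2$ image depends on the presence of $d^*$ objects of size $2^l\times2^l$. For a least squares convolutional network they bounded the excess misclassification risk by
\begin{equation}\label{kkw}
c(l)\,\sqrt{\log(d_1d_2)}\,(\log n)^2\,
\max\Big\{n^{-\frac{p_1}{2p_1+4}},\,n^{-\frac{p_2}{2p_2+d^*}}\Big\},
\end{equation}
where $p_1,p_2\ge1$ are smoothness parameters and $c(l)$ is not specified. When a scene is recorded at a higher resolution, the objects grow together with the image. To know the cost of dimension one therefore needs the joint dependence of the risk on $n$, $l$ and $d_1d_2$. This article determines that dependence.

\subsection{Image classification}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^{d_1\times d_2}\times\{0,1\}$. We write $\D_n$ for the sample and set $\eta(x)=\PP\{Y=1|X=x\}$. With the Bayes rule $f^*=1_{\{\eta>1/2\}}$, the excess risk of a fixed classifier $f$ is
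\[
\Ex(f)=\PP\{f(X)\ne Y\}-\PP\{f^*(X)\ne Y\}=\int|2\eta-1|\,1_{\{f\ne f^*\}}\,d\PP_X .
\]
We allow for the margin condition of Tsybakov (2004),
\begin{equation}\label{margin}
\PP\{|2\eta(X)-1|\le s\}\le Bs^\alpha\qquad(s>0),
\end{equation}
with $\alpha\ge0$ and $B\ge1$. For $\alpha=0$ it is void, which is the setting of KKW.

\subsection{Plug-in classifiers}
A function $\bar\eta$ induces the classifier $1_{\{\bar\eta\ge1/2\}}$. It can differ from $f^*$ only where $|2\eta-1|\le2|\bar\eta-\eta|$, so
\begin{equation}\label{plugin}
\Ex(1_{\{\bar\eta\ge1/2\}})\le2\Big(\int|\bar\eta-\eta|^2d\PP_X\Big)^{1/2}.
\end{equation}

\subsection{The hierarchical max-pooling model}
For $p>0$ put $q=\lceil p\rceil-1$. A function on $\R^t$ is \emph{$(p,C)$-smooth} if its partial derivatives of order $q$ are H\"older continuous in the Euclidean norm, with exponent $p-q$ and constant $C$. The following model is that of KKW.

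\begin{definition}\label{model}
\textbf{a)} A hierarchical function of level $1$ is a function of the four pixels of a $2\times2$ patch. A hierarchical function of level $k\ge2$ maps a $2^k\times2^k$ patch with quadrants $x^{(1)},\dots,x^{(4)}$ to $g(f_1(x^{(1)}),\dots,f_4(x^{(4)}))$, where the $f_j$ are hierarchical of level $k-1$. The functions of four variables in this recursion form a tree and are called nodes. A node is admissible if it is a $(p_1,C_1)$-smooth map $\R^4\to[0,1]$.

\textbf{b)} Let $2^l\le\min\{d_1,d_2\}$, and call every $2^l\times2^l$ square of pixels a window. The model consists of all functions
\[
\eta=g(m_1,\dots,m_{d^*}),\qquad m_a(x)=\max_{W\text{ window}}f_a(x_W),
\]
where the $f_a$ are hierarchical of level $l$ with admissible nodes and $g:\R^{d^*}\to[0,1]$ is $(p_2,C_2)$-smooth.
\end{definition}

Let $\mathcal P_\alpha$ be the class of all distributions which satisfy \eqref{margin} and whose $\eta$ lies in the model. Let $\kappa_p$ be the supremum of the Lipschitz constants of all $(p,1)$-smooth functions $\R\to[0,1]$. This is a Landau--Kolmogorov constant; for example $\kappa_1=\kappa_2=1$. Put
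\[
\Lambda=\kappa_{p_1}\big(2^{p_1+\lceil p_1\rceil-1}C_1\big)^{1/p_1},
\qquad d_0=\min\{d^*,d_1d_2\}.
\]

\subsection{Main results}
Let $\alpha=0$, $p_1>1$, $p_1\ne2$ and $d_1d_2\ge5^l$, and let $C_1$ exceed a threshold which depends only on $p_1$. We show that, uniformly in $n,l,d_1,d_2$, the minimax excess risk is of the order
\[
\max\Big\{(A/n)^{\frac{p_1}{2p_1+4}},\,n^{-\frac{p_2}{2p_2+d_0}}\Big\},
\qquad
A=4^l\Lambda^{4l/p_1}\min\Big\{1,\frac{\log(d_1d_2)}{4^l}\Big\}^{\min\{1,2/p_1\}},
\]
truncated at one. A least squares convolutional network attains it. We also prove the analogue for every $\alpha>0$, and give bounds in the excluded cases.

The usual analysis adds up the worst errors of all nodes, which leads to $A=4^l\Lambda^{4l/p_1}$. This is too large by a factor exponential in $l$ when the image size is polynomial in the object size. We instead approximate each node by a random network whose bias is much smaller than its error. The errors of different nodes then cancel, and max-pooling undoes only a part of the cancellation. The lower bound shows that exactly this part is lost by every classifier.

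\subsection{Discussion of related results}
Variants of \eqref{kkw} were obtained for the cross-entropy loss by Kohler and Langer (2025), for local pooling by Walter (2021), for rotated objects by Kohler and Walter (2022), and for stochastic gradient descent by Kohler, Krzy\.zak and S\"anger (2024). These are upper bounds with logarithmic factors.

The closest work is Zhang, Shi and Zhou (2025). For compositions of H\"older functions and maxima under \eqref{margin}, they find the minimax rate in $n$ and attain it by ReLU networks up to a logarithmic factor. The dimension and the depth are fixed there, and the lower bound concerns a larger class than that of Definition~\ref{model}. Nagler and Langer (2026) keep the depth of a composition explicit in a uniform approximation bound, with a factor exponential in the depth. They also exploit that an intermediate layer may range over a set of low dimension, which is the reason for $d_0$ above. Network regression rates without logarithms are due to Ou and B\"olcskei (2024) for Lipschitz functions and to Nagler (2026) for H\"older balls. Weights from a fixed finite set were considered by Beknazaryan (2021). That a maximum over many instances can cost a logarithmic factor was seen for other function classes by Sabato and Tishby (2012) and by Vardi, Shamir and Srebro (2022). We know of no earlier matching bounds in $l$ or $d_1d_2$ for the present model.

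Several tools are borrowed. We code Taylor coefficients by their increments as in Kolmogorov and Tikhomirov (1959), and multiply as in Yarotsky (2017). Approximation by averaging random functions goes back to Maurey; see Barron (1993). The identity which recovers a direction from one random sign is standard in one-bit compressed sensing; see Plan and Vershynin (2013). The lower bound uses hypercubes of distributions as in Audibert and Tsybakov (2007), and set systems as in Nisan and Wigderson (1994).

\subsection{Notation}
\emph{Constants}, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are positive and depend only on $p_1,p_2,C_1,C_2,d^*,\alpha,B$. In statements on a general $(p,C)$-smooth function on $\R^t$ they depend on $p,C,t$. They never depend on $n,l,d_1,d_2$. ``Small'' means below a suitable constant. The Euclidean norm is $\|\cdot\|$, and $\mathrm{av}(y)$ is the mean of the entries of $y$. For a random variable $\xi$ we set $\|\xi\|_\nu=(\E|\xi|^\nu)^{1/\nu}$ and $\|\xi\|_\sg=\sup_{\nu\ge1}\nu^{-1/2}\|\xi\|_\nu$. Grey values $0$ and $1$ are called black and white.

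\subsection{Outline of the paper}
Section~\ref{s2} describes the classifiers, Section~\ref{s3} states the theorems, and Section~\ref{s4} contains the proofs.

\section{Convolutional neural network image classifiers}\label{s2}
Let $\sigma(y)=\max\{y,0\}$. Let $\G_t(r,L)$ be the set of feedforward networks $\R^t\to\R$ with activation $\sigma$ and $L$ hidden layers of $r$ neurons, all of whose weights and biases lie in $\{0,\pm\frac12,\pm1\}$. For $\theta=(l,t,r,L,L')$ let $\F_\theta$ consist of the functions
\[
\min\{1,\sigma(\bar g(\bar m_1,\dots,\bar m_t))\},\qquad
\bar m_a(x)=\max_{W}\bar f_a(x_W),
\]
where $\bar g\in\G_t(r,L')$ and the $\bar f_a$ are hierarchical of level $l$ with nodes in $\G_4(r,L)$.

These are convolutional networks of the form used by KKW, with $t$ parallel branches, global max-pooling and a dense part. In a branch, level $k$ occupies $L+1$ convolutional layers with $4^{l-k}$ groups of channels. The first has a $2\times2$ filter dilated by $2^{k-1}$, and the others have $1\times1$ filters. The last stores each node value $y$ as $(\sigma(y),\sigma(-y))$.

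The architecture is chosen by splitting the sample. Let $\Theta_n$ be the set of all $\theta\in\{1,\dots,n^2\}^5$ with $2^l\le\min\{d_1,d_2\}$. For each $\theta\in\Theta_n$, minimize the empirical loss over $\F_\theta$ on the first $\lceil n/2\rceil$ observations. Among these minimizers, select one with the least empirical loss on the other observations. Ties are broken in a fixed order. For the loss $(Y-f(X))^2$ we call the result $\eta_n$. For the loss $|Y-1_{\{f(X)\ge1/2\}}|$ we call the induced classifier $f_n$.

\section{Main results}\label{s3}
The number of windows and the number of disjoint windows in a tiling are
\[
w=(d_1-2^l+1)(d_2-2^l+1),\qquad w'=\lfloor d_1/2^l\rfloor\lfloor d_2/2^l\rfloor .
\]
Define
\[
Q(w)=\max\Big\{1,\frac{4^l}{\log(ew)}\Big\},\qquad
A(w)=4^l\Lambda^{4l/p_1}Q(w)^{-\min\{1,2/p_1\}},
\]
\[
\eps_n(A,\alpha)=\min\Big\{1,\max\Big\{(A/n)^{\frac{p_1}{(2+\alpha)p_1+4}},\,
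n^{-\frac{p_2}{(2+\alpha)p_2+d_0}}\Big\}\Big\}.
\]
Put $A^+=A(w)$, except that $A^+=A(w)Q(w)$ if $p_1=1$ and $A^+=A(w)\log^2(eQ(w))$ if $p_1=2$. From now on we assume $p_1,p_2\ge1$, $C_2>0$ and $C_1\ge C_0$, where $C_0$ depends only on $p_1$ and is fixed in Section~\ref{s4}.

\begin{theorem}\label{th1}
For all $n\ge2$, $l\ge1$ and $d_1,d_2\ge2^l$,
\begin{align*}
\sup_{\mathcal P_0}\E\int|\eta_n-\eta|^2d\PP_X&\lesssim\eps_n(A^+,0)^2,\\
\sup_{\mathcal P_0}\E\,\Ex(1_{\{\eta_n\ge1/2\}})&\lesssim\eps_n(A^+,0),\\
\sup_{\mathcal P_\alpha}\E\,\Ex(f_n)&\lesssim\eps_n(A^+,\alpha)^{1+\alpha}.
\end{align*}
\end{theorem}

\begin{theorem}\label{th2}
There is $B_0$, depending only on $p_1,p_2,C_1,C_2,d^*$, such that for $B\ge B_0^\alpha$ and all $n\ge2$, $l\ge1$ and $d_1,d_2\ge2^l$,
\begin{align*}
\inf_{\hat f}\sup_{\mathcal P_\alpha}\E\,\Ex(\hat f)&\gtrsim\eps_n(A(w'),\alpha)^{1+\alpha},\\
\inf_{\hat\eta}\sup_{\mathcal P_0}\E\int|\hat\eta-\eta|^2d\PP_X&\gtrsim\eps_n(A(w'),0)^2 .
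\end{align*}
The infima run over all classifiers and all estimates based on $\D_n$.
\end{theorem}

\remark{1} We have $w'\le w\le d_1d_2\le4^{l+1}w'$. If $d_1d_2\ge5^l$, this gives $\log(ew')\asymp\log(ew)\asymp\log(d_1d_2)$, so the theorems match for $p_1\notin\{1,2\}$. They also match for these $p_1$ if $d_1=d_2=2^l$. For the remaining image sizes $A(w)/A(w')\lesssim l$. For every $p_1\ge1$ they match once $\log(ew')\ge4^l$, so the best bound that is free of the image size is found in all cases. We do not close the gap $\log^2(eQ(w))\lesssim l^2$ at $p_1=2$, nor the gap $Q(w)$ at $p_1=1$.

\remark{2} Every distribution covered by Theorem 1 of KKW belongs to $\mathcal P_0$ after $C_1$ is enlarged. Since $A^+\lesssim4^l\Lambda^{4l/p_1}$, Theorem~\ref{th1} gives \eqref{kkw} without either logarithmic factor and with $d_0$ in place of $d^*$.

\remark{3} In their Remark 3, KKW conjecture that the optimal $L_2$ rate for $\eta$ is $\max\{n^{-2p_1/(2p_1+4)},n^{-2p_2/(2p_2+d^*)}\}$. For fixed $l,d_1,d_2$ and all $p_1,p_2\ge1$, our theorems give this rate with $d_0$ in place of $d^*$. Hence the conjecture holds if $d^*\le d_1d_2$ or $d^*/p_2\le4/p_1$, and fails by a power of $n$ otherwise.

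\remark{4} With unrestricted weights, least squares need not satisfy any bound free of the image size. Take $l=1$ and $\eta\equiv1/4$. Let the upper left pixel of the $j$-th window equal $j/w$ or $0$ by independent fair coins, and let all other pixels be black. A hat function followed by max-pooling reads off the $j$-th coin. If $w\ge2^n$, then with probability at least $1-1/e$ one of these networks fits all labels, and its excess risk is $1/4$. Like the estimate of KKW, ours are exact minimizers, and we make no claim about computing them.

\section{Proofs}\label{s4}
Except in statements on general smooth functions, we write $p=p_1$ and $q=\lceil p\rceil-1$. Put $\beta=\min\{p-1,1\}$ if $p>1$, and $\beta=1$ if $p=1$. We choose $C_0$ so that
\begin{equation}\label{large}
\Lambda\ge2^{p+5/\beta}
\end{equation}
and so that the fixed nodes listed at the start of Subsection~\ref{shat} are admissible.

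\subsection{Auxiliary results}
The first two lemmas are versions of standard arguments.

\begin{lemma}\label{erm}
Let $\mathcal H$ be a finite set of $[-1,1]$-valued functions of $(X,Y)$ with $P\xi\ge0$ and $P\xi^2\lesssim(P\xi)^\gamma$, where $P$ denotes expectation and $0\le\gamma\le1$. A minimizer $\hat\xi$ of the empirical mean $P_n$ over $\mathcal H$ satisfies
\[
\E P\hat\xi\lesssim\min_{\mathcal H}P\xi+\big(\log(2|\mathcal H|)/n\big)^{1/(2-\gamma)}.
\]
\end{lemma}
\begin{proof}
Let $v=(\log(2|\mathcal H|)+s)/n\le1$. By Bernstein's inequality, with probability at least $1-e^{-s}$ all $\xi$ satisfy
\[
|P_n\xi-P\xi|\le O\big(\sqrt{(P\xi)^\gamma v}+v\big)\le\tfrac12P\xi+O(v^{1/(2-\gamma)}).
\]
Then $P\hat\xi\le3\min P\xi+O(v^{1/(2-\gamma)})$. This is trivial for $v>1$. Integrate over $s$.
\end{proof}

We say that the model \emph{shatters $N$ images at scale $\eps$ with constant $b$} if there are images $x_0,\dots,x_N$ and functions $\eta_\omega$ in the model, $\omega\in\{\pm1\}^N$, such that
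\[
b\eps\le\omega_i(2\eta_\omega(x_i)-1)\le\eps/b\qquad(1\le i\le N),
\]
while $\eta_\omega(x_0)$ does not depend on $\omega$ and $|2\eta_\omega(x_0)-1|\ge b$.

\begin{lemma}\label{cube}
Suppose this holds with $b,\eps\in(0,1]$, $N\ge bn\eps^{2+\alpha}$ and $B\ge b^{-\alpha}$. Then every classifier has $\sup_{\mathcal P_\alpha}\E\,\Ex(\hat f)\ge b^4\eps^{1+\alpha}/32$.
\end{lemma}
\begin{proof}
Spread the mass $\mu=b^3\eps^\alpha/8$ evenly over $x_1,\dots,x_N$ and put the rest on $x_0$. The left side of \eqref{margin} vanishes for $s<b\eps$ and is at most $\mu$ for $s<b$, so \eqref{margin} holds.

Let $\omega$ be uniform, and let $\pi_i$ be the probability that $\hat f(x_i)\ne(1+\omega_i)/2$. Compare with the law which has fair labels on $x_1,\dots,x_N$ and is otherwise the same. The Kullback--Leibler divergence to it is at most $\mu\eps^2/b^2$ per observation. The inequalities of Fano and Pinsker and the independence of the $\omega_i$ give, for the mutual information $I$,
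\[
\sum_i2(\pi_i-\tfrac12)^2\le\sum_iI(\omega_i;\D_n)\le I(\omega;\D_n)\le n\mu\eps^2/b^2\le N/8 .
\]
Thus the mean of the $\pi_i$ is at least $1/4$, and the mean excess risk is at least $\mu b\eps/4$.
\end{proof}

\begin{lemma}\label{smooth}
\textbf{a)} The derivatives of orders $0,\dots,q$ of a $(p,C)$-smooth map $\R^t\to[0,1]$ are $O(1)$.

\textbf{b)} Let $Z\subset\R^t$ be finite, and let $h_z$ be the distance in the maximum norm from $z$ to the rest of $Z$. There is a constant $c_*$ such that any values with $|y_z|\le\min\{\frac12,c_*h_z^p\}$ are interpolated by a $(p,C)$-smooth map into $[-\frac12,\frac12]$.

\textbf{c)} Admissible nodes are $\Lambda/2$-Lipschitz in the Euclidean norm, and hence $\Lambda$-Lipschitz in the maximum norm.

\textbf{d)} There is an odd $\Lambda$-Lipschitz function $\psi$ with $|\psi(s)-\Lambda s|\lesssim|s|^{1+\beta}$ such that $u\mapsto\frac12+\psi(\mathrm{av}(u)-\frac12)$ is admissible.
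\end{lemma}
\begin{proof}
a) The Taylor polynomial of degree $q$ at any point is $O(1)$ on the unit cube around that point, so its coefficients are $O(1)$.

b) Take a $C^\infty$ function $\chi$ supported in $(-\frac12,\frac12)^t$ with $0\le\chi\le1=\chi(0)$. The functions $y_z\chi((\cdot-z)/h_z)$ have disjoint supports and are $(p,C/2)$-smooth if $c_*$ is small. Take their sum.

c) Put $C'=2^{p+q}C_1$. By scaling, $(p,C')$-smooth maps $\R\to[0,1]$ are $\Lambda$-Lipschitz. If $v\in\R^4$ has $\|v\|=2$, then $\sum|v_i|\le4$. For admissible $g$, the $q$-th derivative of $s\mapsto g(u+sv)$ therefore has H\"older constant at most $4^q2^{p-q}C_1=C'$.

d) There is a $(p,C')$-smooth $\varphi:\R\to[0,1]$ with $\varphi'(0)=\Lambda$. For $p=1$, truncate $\frac12+\Lambda s$. For $p>1$, translate and reflect a maximizing sequence and use a) and the Arzel\`a--Ascoli theorem. Put $\psi(s)=(\varphi(s)-\varphi(-s))/2$. The derivatives of order $q$ of $\psi(\mathrm{av}(u))$ equal $4^{-q}\psi^{(q)}(\mathrm{av}(u))$, and $\mathrm{av}$ is $\frac12$-Lipschitz. So their H\"older constant is at most $4^{-q}2^{q-p}C'=C_1$.
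\end{proof}

We also use two facts from Vershynin (2018, Proposition 2.6.1 and Theorem 3.4.6). Independent centered variables satisfy $\|\sum a_i\xi_i\|_\sg\lesssim\|a\|\max\|\xi_i\|_\sg$. If $U$ is uniform on the sphere of radius $\sqrt M$ in $\R^M$, then $\|\langle U,a\rangle\|_\sg\lesssim\|a\|$.

\subsection{An approximation result for convolutional neural networks}
We describe networks by \emph{programs}. A program has $O(1)$ real registers, which initially hold the input and zeros. Each instruction overwrites one register with $0$, $1$, $y$, $y/2$, $\sigma(y)$ or $y\pm y'$, where $y,y'$ are the contents of two different registers. If $y$ is stored as $(\sigma(y),\sigma(-y))$, an instruction is one layer with weights in $\{0,\pm\frac12,\pm1\}$. Hence a program of length less than $L$ computes a function in $\G_t(r,L)$ with $r\lesssim1$.

Maxima, minima and bounded integer multiples take $O(1)$ instructions. A number with $O(j)$ binary digits is generated in $O(j)$ instructions. So is the product of two bounded registers, up to an error $2^{-j}$. Indeed, by polarization and scaling it suffices to square $y\in[0,1]$. With $T(y)=2\sigma(y)-4\sigma(y-\frac12)$, Yarotsky (2017, proof of Proposition 2) shows
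\[
\Big|y^2-y+\sum_{i=1}^j4^{-i}T^{\circ i}(y)\Big|\le4^{-j-1}.
\]
Start from $(y,y)$, apply $(y,s)\mapsto(T(y),4s-T(y))$ exactly $j$ times, and halve $s$ another $2j$ times.

On $\R^t$ let
\[
\phi(u)=\sigma\big(1+\min\{0,u_1,\dots,u_t\}-\max\{0,u_1,\dots,u_t\}\big).
\]
This is the length of $\{s\in[0,1]:u-(s,\dots,s)\in[-1,0)^t\}$. Therefore $\phi$ vanishes outside $[-1,1]^t$ and its integer translates sum to one.

\begin{lemma}\label{det}
Let $g:\R^t\to[0,1]$ be $(p,C)$-smooth and $h=2^{-j}$, $j\in\N$. Let $K\subseteq[-2,2]^t$ be connected and covered by $N$ cubes of side $h$. Let $Z$ be the set of $z\in\Z^t$ for which $z+[-1,1]^t$ meets $K/h$. There are $(p,C)$-smooth functions $R_z$, $z\in Z$, whose derivatives of orders $0,\dots,q$ are $O(1)$ on $[-2,2]^t$, with the following property.

Let $b_z\in\{\pm1\}$, and let $F$ be computed by a program of length $L_F$, with $|F|\le1$ on $[-1,1]^t$. Then a program of length $O(N+j+L_F)$ computes
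\begin{equation}\label{tilde}
g(x)+\sum_{z\in Z}\phi(x/h-z)\,(b_zF-h^pR_z)(x/h-z)
\end{equation}
on $K$ up to an error $h^{2p}$. In particular, taking $F=0$, a program of length $O(N+j)$ approximates $g$ on $K$ with error $O(h^p)$.
\end{lemma}
\begin{proof}
Put $\tau=2^{-\lceil pj\rceil}$. Let $P_z$ be the Taylor polynomial of degree $q$ of $u\mapsto g(hz+hu)$ at $0$, with coefficients rounded down to multiples of $\tau$. Put $R_z(u)=h^{-p}(g(hz+hu)-P_z(u))$. This function is $(p,C)$-smooth. Its derivatives up to order $q$ are $O(1)$ at $0$, and hence on $[-3,3]^t$. On $K$, \eqref{tilde} equals $\sum_z[\phi\cdot(P_z+b_zF)](x/h-z)$.

Call $z,z'$ adjacent if $\|z-z'\|_\infty\le2$. Since $K$ is connected, so is the graph on $Z$. As $|Z|\le4^tN$, a walk of length $O(N)$ visits all of $Z$. The program follows this walk. At $z$ it holds $\tau$, the vector $u=x/h-z$ and the coefficients of $P_z$. Setting this up at the first vertex takes $O(j)$ instructions. For adjacent $z,z'$, the polynomial $P_{z'}-P_z(\cdot+z'-z)$ is $O(\tau)$ on the unit cube. Its coefficients are thus bounded integer multiples of $\tau$, and a step of the walk takes $O(1)$ instructions.

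For each residue class modulo $3\Z^t$ we keep a set of accumulators. On the first visit to $z$, add $\phi(u)$ to the first accumulator of its class. To the others add
\[
\sigma(y-cD(u))-\sigma(-y-cD(u)),\qquad D(u)=\sum_i\sigma(|u_i|-1),
\]
where $y$ runs through $u_1,\dots,u_t$, $b_z$ and the coefficients of $P_z$, and $c$ is a large integer constant. If $x/h\in z+[-1,1]^t$, this adds $y$. If $x/h$ lies in the cube of another vertex of the class, then $D(u)\ge1$ and $|y|\le cD(u)$, so it adds $0$.

Consequently, if $x/h$ lies in the cube of some $z\in Z$ of the class, the accumulators end with $\phi(x/h-z)$, $x/h-z$, $b_z$ and the coefficients of $P_z$. Otherwise the first accumulator ends with $0$. Clip the others to the bounded ranges which they have in the first case, and apply $F$ to the stored position. In both cases the contribution of the class is a fixed polynomial in $O(1)$ bounded registers. Evaluate it with error $3^{-t}h^{2p}$, and sum over the classes.
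\end{proof}

The next lemma is the main step. One sign per cell reduces the bias far below the usual error $h^p$, without changing the order of the depth.

\begin{lemma}\label{rand}
Let $p>1$, let $g$ be admissible, and let $J\ge0$ be an integer. Put $S_J=\sum_{i=0}^J2^{i(2-p)}$. Let $h=2^{-j}$ be such that $2^{J(4+p)}h$ is small. Then there is a random $\bar g\in\G_4(r,L)$, with nonrandom $r\lesssim1$ and $L\lesssim h^{-4}$, such that for all $x\in[-2,2]^4$
\[
|\bar g(x)-g(x)|\le1,\qquad|\E\bar g(x)-g(x)|\lesssim h^p2^{-Jp},\qquad
\|\bar g(x)-g(x)\|_\sg\lesssim h^pS_J .
\]
\end{lemma}
\begin{proof}
Take $R_z$ from Lemma~\ref{det} with $K=[-2,2]^4$. Multiply it by a fixed smooth function which equals $1$ on $[-1,1]^4$ and is supported in $(-2,2)^4$, and extend the product with period $4$. The result is bounded and $(p,O(1))$-smooth. By Jackson's theorem it is uniformly within $O(2^{-ip})$ of a trigonometric polynomial $T_{z,i}$ of degree at most $2^i$ in each variable.

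Let $e_1,\dots,e_M$ be the real orthonormal trigonometric basis up to degree $2^J$, so that $M\lesssim2^{4J}$. Let $i(k)$ be the least $i\ge0$ such that $e_k$ has degree at most $2^i$. Put
\[
\Phi(u)=\big(2^{-i(k)(2+p)/2}e_k(u)\big)_{k\le M},
\]
and write $T_{z,J}=\langle a_z,\Phi\rangle$. There are $O(2^{4i})$ indices with $i(k)=i$, so $\|\Phi(u)\|^2\lesssim S_J$. For $i\ge1$, the coefficients of $T_{z,J}$ at these indices are those of $T_{z,J}-T_{z,i-1}$. By Parseval's identity their squares sum to $O(2^{-2ip})$, and this bound also holds for $i=0$. Hence $a^*=\max\{1,\max_z\|a_z\|\}\lesssim\sqrt{S_J}$.

Let $U$ be uniform on the sphere of radius $\sqrt M$. From $\E U_1^2=1$ and $\E U_1^4\le3$ we get $\mu=\E|U_1|\ge3^{-1/2}$. Rotation invariance gives $\E[\sgn\langle U,a\rangle\,U]=\mu a/\|a\|$ for $a\ne0$. Let $b_z'$ be signs, independent of $U$, with means $\|a_z\|/a^*$. With $\sgn0=1$, put
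\[
b_z=b_z'\sgn\langle U,a_z\rangle,\qquad F_0(u)=h^p(a^*/\mu)\langle U,\Phi(u)\rangle .
\]
Then
\begin{equation}\label{unb}
\E[b_zF_0(u)]=h^pT_{z,J}(u),\qquad\|b_zF_0(u)\|_\sg\lesssim h^pS_J .
\end{equation}

The same $F_0$ serves all cells, so it has to be programmed only once. Since $S_J\le2^{J+1}$, both its supremum and its Lipschitz constant are surely $O(h^p2^{4J})$. Hence $\frac12+F_0/\lambda$ is $(1,1)$-smooth and $[0,1]$-valued for a power of two $\lambda\asymp h^p2^{4J}$. Apply the last statement of Lemma~\ref{det} to it, with a mesh of order $2^{-J(4+p)}$, and undo the scaling. This gives a program $F$ of length $O(2^{4J(4+p)}+j)=O(h^{-4})$ with $|F-F_0|\lesssim h^p2^{-Jp}$ on $[-1,1]^4$. By the assumption on $h$, we have $|F|\le\frac12$ there.

Let $\bar g$ be the program for \eqref{tilde}. Up to $h^{2p}\le h^p2^{-Jp}$, the error $\bar g(x)-g(x)$ is a nonrandom convex combination of terms $b_zF(u)-h^pR_z(u)$ with $u\in[-1,1]^4$. The three claims follow from $|F|\le\frac12$, $|R_z|\lesssim1$, $|T_{z,J}-R_z|\lesssim2^{-Jp}$ and \eqref{unb}.
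\end{proof}

We now follow random errors through the tree. Fix a patch $x$ and a hierarchical function $f$ of level $l$ with admissible nodes $g_v$. Let $\bar f$ be obtained by replacing the nodes with independent random functions $\bar g_v$. Let $\xi_v$ be the value of $\bar g_v-g_v$ at the input which $v$ receives in the computation of $\bar f(x)$. Let $a_v$ be the derivative of $f(x)$ with respect to the output of $v$. It is not random.

\begin{lemma}\label{prop}
Let $p>1$, $\nu\ge2$, and let $\eps$ be small. Suppose that for all $v$ and all $u\in[-2,2]^4$ we have $|\bar g_v(u)-g_v(u)|\le1$ and
\[
|\E\bar g_v(u)-g_v(u)|\le\eps\Lambda^{-l},\qquad
\|\bar g_v(u)-g_v(u)\|_\sg\le\eps\nu^{-1/2}(2/\Lambda)^l .
\]
Then $\|\bar f(x)-f(x)\|_\nu\lesssim\eps$ and $\|\bar f(x)-f(x)-\sum_va_v\xi_v\|_\nu\lesssim\eps^{1+\beta}$.
\end{lemma}
\begin{proof}
All inputs stay in $[-1,2]^4$. Let $\Delta_v$ be the error in the output of $v$. Put $\nu_k=2^{l-k}\nu$, and let $E_k$ be the maximum of $\|\Delta_v\|_{\nu_k}$ over level $k$.

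The gradient of a node is $\beta$-H\"older with constant $O(1)$. Thus $\Delta_v$ is the sum of $\xi_v$, the gradient of $g_v$ at its true input applied to the errors of the children, and a remainder $\rho_v$. The remainder vanishes on level $1$. On a level $k\ge2$ it satisfies $\|\rho_v\|_{\nu_k}\lesssim E_{k-1}^{1+\beta}$, because $(1+\beta)\nu_k\le\nu_{k-1}$. Iterating, we get for $v$ of level $k$
\[
\Delta_v=\sum_{v'}a_{v,v'}(\xi_{v'}+\rho_{v'}),
\]
where $v'$ runs through the subtree of $v$, and $a_{v,v'}$ is the product of the partial derivatives along the path. By Lemma~\ref{smooth}c), the sums over the $v'$ of level $i$ satisfy
\[
\sum|a_{v,v'}|\le\Lambda^{k-i},\qquad\sum a_{v,v'}^2\le(\Lambda/2)^{2(k-i)} .
\]

The $\xi_{v'}$ of one level are independent, since they depend on disjoint subtrees. Conditioning on the input of $v'$ shows that each obeys the assumed bounds on the mean and on $\|\cdot\|_\sg$. Centering them, and summing over the levels, yields
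\[
\Big\|\sum_{v'}a_{v,v'}\xi_{v'}\Big\|_{\nu_k}
\lesssim\eps\Lambda^{k-l}+\eps\,2^{(l-k)/2}(2/\Lambda)^{l-k}.
\]
So there are constants $c_1,c_2$ with
\[
E_k\le c_1\eps(4/\Lambda)^{l-k}+c_2\sum_{i<k}\Lambda^{k-i}E_i^{1+\beta},
\]
where the last term bounds the contribution of the remainders. Suppose that $E_i\le2c_1\eps(4/\Lambda)^{l-i}$ for $i<k$. By \eqref{large} we have $16\Lambda^{-\beta}\le\frac12$, so the last term is at most
\[
c_2(2c_1\eps)^{1+\beta}\Lambda^{k-l}\sum_{i<k}(16\Lambda^{-\beta})^{l-i}
\le c_2(2c_1\eps)^{1+\beta}\Lambda^{k-l}.
\]
For small $\eps$ this completes the induction. The case $k=l$ gives both claims.
\end{proof}

\begin{lemma}\label{appr}
Let $\eta$ lie in the model and let $\eps$ be small. There is $\theta=(l,d^*,r,L,L')$ with
\[
r\lesssim1,\qquad4^lL\lesssim A^+\eps^{-4/p_1},\qquad L'\lesssim\eps^{-d_0/p_2},
\]
and a random $\bar\eta\in\F_\theta$ with $\|\bar\eta(x)-\eta(x)\|_{2+\alpha}\lesssim\eps$ for every image $x$.
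\end{lemma}
\begin{proof}
Write $Q=Q(w)\le4^l$. We first approximate the $m_a$.

\emph{Case 1: $p=1$, or $Q=1$, or $d_1d_2<d^*$.} In the last situation $l\lesssim1$. In all three, therefore, $A^+\asymp4^l\Lambda^{4l/p}$. By Lemma~\ref{det}, each node is approximated on $[-2,2]^4$ within $\eps\Lambda^{-l}$ with depth $L\lesssim(\Lambda^l/\eps)^{4/p}$. By Lemma~\ref{smooth}c), $|\bar m_a-m_a|\le\eps\Lambda^{-l}\sum_{i=0}^{l-1}\Lambda^i\le\eps$ everywhere.

\emph{Case 2: otherwise.} Define $\zeta$ by $A^+=4^l(\Lambda^l\zeta)^{4/p}$. Thus $\zeta=Q^{-\min\{p,2\}/4}$, with the further factor $\log(eQ)$ if $p=2$. Let $J\ge0$ be minimal with $2^{-Jp}\le Q^{-\min\{p,2\}/4}$. The sum $S_J$ is of order $Q^{(2-p)/4}$, $\log(eQ)$ or $1$ according as $p<2$, $p=2$ or $p>2$. Hence
\[
2^{-Jp}\le\zeta,\qquad S_J\lesssim\zeta\sqrt Q,\qquad\zeta\ge2^{-l},\qquad2^{Jp}\lesssim2^l .
\]
Let $h$ be the largest power of two with $h^p\le\eps/(\Lambda^l\zeta)$. By \eqref{large},
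\[
(2^{J(4+p)}h)^p\lesssim\eps\,(2^{5+p}/\Lambda)^l\le\eps .
\]
So Lemma~\ref{rand} applies, and we use it independently for all nodes. The depth satisfies $4^lL\lesssim4^lh^{-4}\lesssim A^+\eps^{-4/p}$. The bias of a node is $O(\eps\Lambda^{-l})$. With $\nu=(2+\alpha)\log(ew)$, the norm $\|\cdot\|_\sg$ of its error is
\[
O(\eps\Lambda^{-l}\sqrt Q)=O(\eps\nu^{-1/2}(2/\Lambda)^l).
\]
Lemma~\ref{prop}, with a constant multiple of $\eps$, gives
\[
\|\bar m_a(x)-m_a(x)\|_\nu\le w^{1/\nu}\max_W\|\bar f_a(x_W)-f_a(x_W)\|_\nu\lesssim\eps .
\]

\emph{The outer function.} Apply Lemma~\ref{det} to $g$ with a mesh $h'\asymp\eps^{1/p_2}$. If $d_0=d^*$, take $K=[-2,2]^{d^*}$. Otherwise we are in Case 1, and we let $K$ be the range of the continuous map $(\bar m_1,\dots,\bar m_{d^*})$, which is connected. This map is within $\eps\lesssim h'$ of a map on $[0,1]^{d_1\times d_2}$ with Lipschitz constant $\Lambda^l\lesssim1$. Either way $K$ is covered by $O(h'^{-d_0})$ cubes of side $h'$. We obtain $\bar g$ of depth $O(\eps^{-d_0/p_2})$ with $|\bar g-g|\lesssim\eps$ on $K$. As $g$ is Lipschitz with constant $O(1)$, the claim follows.
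\end{proof}

\subsection{A bound on the number of shattered images}\label{shat}
In this subsection $\frac12$ is subtracted from the outputs of all nodes, and thus from the $m_a$. Grey values are not shifted. The node of Lemma~\ref{smooth}d) then reads $u\mapsto\psi(\mathrm{av}(u))$.

Fix a nondecreasing $C^\infty$ function $\iota:\R\to[-\frac12,\frac12]$ which is the identity on $[-\frac14,\frac14]$ and whose derivative has compact support. The \emph{fixed nodes} are $u\mapsto\iota(u_j)$ for $j=1,\dots,4$, $u\mapsto\iota(u_1/4+u_4)$, and a marker node of level $1$. The marker node is a smooth function of its lower right pixel which equals $-\frac14$ on $[0,\frac12]$ and $0$ at $1$.

Let $\Psi_m:\R^{4^m}\to\R$ be the tree of height $m\ge0$ all of whose nodes are $\psi\circ\mathrm{av}$. If $\Lambda^m\|y\|_\infty\le\rho$, the inputs at height $i$ are bounded by $\rho\Lambda^{i-1-m}$. Hence $|\Psi_m(y)|\le\rho$ and
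\begin{equation}\label{lin}
|\Psi_m(y)-\Lambda^m\mathrm{av}(y)|\lesssim\sum_{i=1}^m\Lambda^{m-i}(\rho\Lambda^{i-1-m})^{1+\beta}\lesssim\rho^{1+\beta}.
\end{equation}
We first shatter patches without any pooling.

\begin{lemma}\label{patch}
There is a constant $b\le\frac12$ such that for all $m\ge0$ and all small $\rho$ there are
\[
N\gtrsim\max\{1,4^{m(1-2/p)}\}\,(\Lambda^m/\rho)^{4/p}
\]
patches $P_1,\dots,P_N$ of side $2^{m+1}$, with grey values in $[0,\frac12]$, with the following property. For each $y\in\{\pm1\}^N$, some hierarchical function $f$ of level $m+1$ with admissible nodes vanishes on the black patch and satisfies $y_if(P_i)\in[b\rho,\rho/b]$ for all $i$.
\end{lemma}
\begin{proof}
Put $K=4^m$, and multiply vectors entrywise. We look for $\delta>0$ and $H_1,\dots,H_G\in\{\pm1\}^K$ such that each $y\in\{\pm1\}^G$ has a $\vartheta\in\{\pm1\}^K$ with
\begin{equation}\label{base}
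y_i\Psi_m(\delta H_i\vartheta)\in[b\rho,\rho/b]\qquad(1\le i\le G).
\end{equation}
By \eqref{lin}, one solution is $G=1$, $H_1=(1,\dots,1)$ and $\delta=\rho\Lambda^{-m}$. We use it if $p\le2$ or if $m$ is below a constant $m_0$. Otherwise we take $\delta=\rho(2/\Lambda)^m$ and show that $G\gtrsim K$ is possible.

Put $\Sigma(\vartheta)=K^{-1/2}\sum_s\vartheta_s$. Let $\ell(\vartheta)=\sgn\Sigma(\vartheta)$ if
\[
2b\le|\Sigma(\vartheta)|\le1/(2b)\quad\text{and}\quad|\Psi_m(\delta\vartheta)-\rho\Sigma(\vartheta)|\le b\rho,
\]
and let $\ell(\vartheta)=0$ otherwise. If $\ell(\vartheta)\ne0$, then $\ell(\vartheta)\Psi_m(\delta\vartheta)\in[b\rho,\rho/b]$.

Let $\vartheta$ be uniform. Apply Lemma~\ref{prop} with level $m+1$, $\nu=2$ and $\eps=\Lambda\rho$, perturbing only the nodes of level $1$, from the constant $0$ to the constants $\delta\vartheta_s$. For these nodes $a_v=(\Lambda/4)^m$, so $\|\Psi_m(\delta\vartheta)-\rho\Sigma(\vartheta)\|_2\lesssim\rho^{1+\beta}$. Each atom of $\Sigma(\vartheta)$ has mass $O(K^{-1/2})$. With Chebyshev's inequality we get
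\[
\tau:=\PP\{\ell(\vartheta)=0\}\lesssim b+K^{-1/2}+\rho^{2\beta}/b^2 .
\]

Now let $H_1,\dots,H_K,\vartheta,\vartheta'$ be independent and uniform. Call $(\ell(H_i\vartheta))_{i\le K}$ the pattern of $\vartheta$, and call it proper if it has no zero. It is proper with probability $(1-\tau)^K$.

Except with probability $e^{-K/18}$, the vectors $\vartheta$ and $\vartheta'$ differ in at least $K/3$ places. Fix such a pair. Let $V$ and $V'$ be the sums of $H_{i,s}\vartheta_s$ over the places where they agree and differ, respectively. Equal nonzero labels in row $i$ require $|V|>|V'|$. But $V$ and $V'$ are independent, $\PP\{|V|\le\sqrt{2K}\}\ge\frac12$, and $\PP\{|V'|\ge\sqrt{2K}\}$ is bounded below for large $K$ by the central limit theorem. The rows are independent. So $\vartheta$ and $\vartheta'$ have the same proper pattern with probability at most $2e^{-cK}$, with an absolute $c>0$.

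Let $N^*$ be the largest number of proper patterns for any choice of the rows. The Cauchy--Schwarz inequality, used first over the patterns and then over the rows, gives
\[
(1-\tau)^{2K}\le2N^*e^{-cK}.
\]
Choose $b$ small, $m_0$ large, and then $\rho$ small. Then $N^*\ge e^{cK/2}$. By the lemma of Sauer (1972), a subset of $\{\pm1\}^K$ with more than $\sum_{i<G}\binom Ki$ elements realizes all signs on some $G$ coordinates. This gives $G\gtrsim K$ rows which satisfy \eqref{base}.

Finally, let $M$ be the largest even integer with $\delta\le c_*(2M)^{-p}$, so that $M\asymp\delta^{-1/p}$. Split the grid $\{1/(2M),2/(2M),\dots,1/2\}^4$ into $M^4/2$ pairs $z_j^{+1},z_j^{-1}$. The patch with index $(i,j)$ shows $z_j^{H_{i,s}}$ to the $s$-th node of level $1$. Given signs for all patches, choose $\vartheta^{(j)}$ by \eqref{base} for each $j$. By Lemma~\ref{smooth}b), the $s$-th node can take the values $\pm\delta\vartheta^{(j)}_s$ at $z_j^{\pm1}$ and $0$ at the origin. Put $\Psi_m$ on top of these nodes. The number of patches is $GM^4/2\gtrsim G\delta^{-4/p}$, as claimed.
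\end{proof}

Max-pooling multiplies this number further.

\begin{lemma}\label{images}
There is a constant $b'$, independent of $\alpha$ and $B$, such that for every $\eps\in(0,1]$ the model shatters at scale $\eps$ with constant $b'$

\textbf{a)} at least $b'A(w')\eps^{-4/p_1}$ images;

\textbf{b)} at least $b'\eps^{-d_0/p_2}$ images.
\end{lemma}
\begin{proof}
At the price of decreasing $b'$, we may assume that $\eps$ is small.

a) Take $\eta=\frac12+c\sin m_1$ with a small constant $c$. It suffices to arrange $\omega_im_1(x_i)\asymp\eps$, with $m_1(x_0)$ equal to a fixed nonzero value.

Let first $l=1$. Use a grid in $[0,\frac12]^4$ which contains the origin and has a mesh of order $\eps^{1/p}$. The image $x_i$ has the $i$-th grid point with positive coordinates in its upper left window and is black elsewhere. The image $x_0$ is white. By Lemma~\ref{smooth}b), the node can equal $\omega_i\eps$ at that grid point, $-\eps$ at all grid points with a zero coordinate, and a small constant at $(1,1,1,1)$. Since $A(w')\asymp1$, this settles $l=1$.

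Let now $l\ge2$. Choose the largest $m'\in\{0,\dots,l-2\}$ with $K':=4^{m'}\le\log(ew')$, and put $m=l-2-m'$. Then $4^m\asymp Q(w')$. Take $b$ and $P_1,\dots,P_N$ from Lemma~\ref{patch}, with $\rho=\eps\Lambda^{-m'}$. The first quadrant of a window consists of $K'$ squares of the size of these patches.

\emph{A set system.} There are an integer $k\asymp K'$ with $1\le k\le K'$, and sets $I_u\subseteq\{1,\dots,K'\}$ for $u\in\{0,1\}^k\setminus\{0\}$, of a common size $s\asymp K'$ and with pairwise intersections of size at most $b^2s/4$. To see this, fix a power of four $R\ge8/b^2$. If $K'<R^3$, take $k=1$ and the full set. Otherwise take $k=K'/R^3$, split the indices into $s=K'/R$ groups of size $R$, and let each set pick one uniform element of each group, independently. By Hoeffding's inequality two sets share more than $2s/R$ elements with probability at most $e^{-2k}$, and there are fewer than $4^k$ pairs. Put $I_0=\emptyset$.

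\emph{The images.} For $u\ne0$, the \emph{tile} $(i,u)$ is a $2^l\times2^l$ patch. Its first quadrant has $P_i$ in the squares with index in $I_u$. Its lower right pixel is white, and all else is black. For $i\le N$ and $j\le k$, the image $x_{i,j}$ carries the tiles $(i,u)$ with $u_j=1$ on disjoint windows and is black elsewhere. They fit because $2^{k-1}\le w'$. The image $x_0$ is black.

\emph{The function.} Let the desired class of $x_{i,j}$ be $u^{(i)}_j\in\{0,1\}$. On the $a$-th square use the function from Lemma~\ref{patch} which is positive at $P_i$ exactly if $a\in I_{u^{(i)}}$. On the tile $(i,u)$ the $K'$ outputs are bounded by $\rho/b$. Their sum is at least $sb\rho$ if $u=u^{(i)}$. Otherwise it is at most
\[
\frac{b^2s}{4}\cdot\frac\rho b-\frac{3s}{4}\,b\rho=-\frac{sb\rho}{2}.
\]
Combine them by $\Psi_{m'}$ into the first input $y_1$ of the root. By \eqref{lin}, $y_1\asymp\eps$ if $u=u^{(i)}$, and $-y_1\asymp\eps$ otherwise.

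Apply the marker node at the lower right pixel of the window, and pass its value up through nodes $\iota$ to the fourth input $y_4$ of the root. Let the root be $\iota(y_1/4+y_4)$, and let all unused nodes be constant. On tiles the output is $y_1/4\ge-\frac18$. On all other windows $y_4=-\frac14$ and $|y_1|\le\frac12$, so the output is at most $-\frac18$. Hence $m_1(x_{i,j})$ is the maximum of $y_1/4$ over the tiles of $x_{i,j}$. It has modulus of order $\eps$, and it is positive exactly if $u^{(i)}_j=1$. Moreover $m_1(x_0)=-\frac14$. The number of images is
\[
kN\gtrsim4^{m'}\max\{1,4^{m(1-2/p)}\}(\Lambda^{l-2}/\eps)^{4/p}\asymp A(w')\eps^{-4/p}.
\]

b) Choose distinct pixels $z_1,\dots,z_{d_0}$ and for each $a\le d_0$ a window containing $z_a$. Let $\chi$ be the univariate bump from the proof of Lemma~\ref{smooth}b), and let $c$ be a small constant. Let $f_a$ read the grey value $y$ at the position which $z_a$ has in its window, compute $c\chi(d_0y-a)$ on level $1$, and pass it up through nodes $\iota$. Let any further $f_a$ be constant.

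Consider an image with a value $y_a\in[(a-\frac12)/d_0,a/d_0]$ at each $z_a$, and black elsewhere. No pixel other than $z_a$ contributes to $m_a$, so $m_a=c\chi(d_0y_a-a)$. Thus the range of $(m_1,\dots,m_{d_0})$ contains $[0,c]^{d_0}$. Choose the $x_i$ as preimages of a grid in $[0,c/2]^{d_0}$ with a mesh of order $\eps^{1/p_2}$, and $x_0$ as a preimage of $(c,\dots,c)$. By Lemma~\ref{smooth}b), $g-\frac12$ can equal $\omega_i\eps$ on the grid and a small constant at that corner.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Write $\eps_n=\eps_n(A^+,\alpha)$. The claims are trivial if $\eps_n=1$ or $n$ is bounded by a constant. Otherwise
\[
A^+\eps_n^{-4/p_1}\le n\eps_n^{2+\alpha},\qquad
\eps_n^{-d_0/p_2}\le n\eps_n^{2+\alpha},\qquad
\log n\lesssim n\eps_n^{2+\alpha}.
\]
Take $\theta$ and $\bar\eta$ from Lemma~\ref{appr}, with $\eps$ a small constant multiple of $\eps_n$. Then $L,L'\lesssim n$, so $\theta\in\Theta_n$ for large $n$. A member of $\F_\theta$ has $O(4^lL+L')$ weights with five possible values each. Hence
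\begin{equation}\label{count}
\log(2|\F_\theta|)+\log(2|\Theta_n|)\lesssim n\eps_n^{2+\alpha}.
\end{equation}
We use Lemma~\ref{erm} twice: for the selection on the second half of the sample, conditionally on the first, and for the minimization over $\F_\theta$ on the first half.

For least squares, let $\alpha=0$ and $\xi=(Y-f(X))^2-(Y-\eta(X))^2$. Then $P\xi=\int|f-\eta|^2d\PP_X$ and $P\xi^2\le4P\xi$. Averaging over $\bar\eta$ shows that the minimum of $P\xi$ over $\F_\theta$ is $O(\eps_n^2)$. With \eqref{count} this proves the first claim, and \eqref{plugin} gives the second.

For a classifier $f$, let $\xi=1_{\{f(X)\ne Y\}}-1_{\{f^*(X)\ne Y\}}$. Then $P\xi=\Ex(f)$, and \eqref{margin} gives $P\xi^2\le Bs^\alpha+P\xi/s$ for all $s>0$. Hence $P\xi^2\lesssim(P\xi)^{\alpha/(1+\alpha)}$. By \eqref{count}, both remainder terms from Lemma~\ref{erm} are $O(\eps_n^{1+\alpha})$. Put $V=|2\eta(X)-1|$. By Markov's inequality and Lemma~\ref{appr},
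\[
\E\,\Ex(1_{\{\bar\eta\ge1/2\}})\lesssim\E\big[V\min\{1,(\eps_n/V)^{2+\alpha}\}\big]
\lesssim\sum_{i\ge0}\eps_n2^{-i(1+\alpha)}\PP\{V\le2^i\eps_n\}\lesssim\eps_n^{1+\alpha}.
\]
So some member of $\F_\theta$ induces a classifier with this excess risk, and the third claim follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
Use Lemma~\ref{images}a) with $\eps=\min\{1,(A(w')/n)^{p_1/((2+\alpha)p_1+4)}\}$, and Lemma~\ref{images}b) with $\eps=n^{-p_2/((2+\alpha)p_2+d_0)}$. In both cases at least $b'n\eps^{2+\alpha}$ images are shattered. Lemma~\ref{cube} gives the first claim with $B_0=1/b'$. The second follows from the case $\alpha=0$, \eqref{plugin} and Jensen's inequality.\hfill$\Box$

\end{document}
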